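# The Worst-Case Variance of Relative Q-learning, and a Sharp Spectral Bound on Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devraj and Meyn showed that the asymptotic variance of relative Q-learning is $O((1-\gamma\rho^*)^{-2})$, where $\gamma$ is the discount factor and $\rho^*$ is the largest real part of a nontrivial eigenvalue of the optimal transition matrix. The implied constant depends on the model. We determine how large it can be for a model with $\ell$ states. With the gain recommended by the eigenvalue analysis, the worst-case variance grows exponentially in $\ell$, with an explicit base that tends to $4$ as $\gamma\uparrow1$. With the best scalar gain, the worst case over models and discount factors is asymptotic to $1.544\ldots\,\ell^2/(1-\rho^*)^2$ times the noise variance.

The upper bounds rest on a theorem for arbitrary finite Markov chains, without reversibility: the mixing time exceeds Kemeny's constant by at most a Bernstein-type correction. In particular, a chain with $N$ states and spectral gap $\kappa$ mixes by time $(N+O(\sqrt{N\log N}))/\kappa$, and the leading constant is optimal. The main tool is a new determinant inequality for Markov resolvents.

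## 1 Introduction

Consider a stochastic approximation algorithm with step-size $g/n$, linearization matrix $A$ and noise covariance $\Sigma_\Delta$. The gain $g$ passes the *eigenvalue test* if $gA+\frac12I$ is Hurwitz. The asymptotic covariance $\Sigma(g)$ then solves

$$(gA+\tfrac12 I)\Sigma+\Sigma(gA+\tfrac12I)^\top+g^2\Sigma_\Delta=0. \tag{1}$$

Watkins' Q-learning passes the test only if $g>1/(2(1-\gamma))$. Devraj and Meyn [1] traced this requirement to one eigenvalue, whose eigenvector is constant and hence irrelevant to the policy. Their relative Q-learning algorithm moves that eigenvalue, so that $g>1/(2(1-\gamma\rho^*))$ suffices. They propose $g=1/(1-\gamma\rho^*)$, which minimizes the variance along the slowest remaining eigenvector, and obtain a variance bound of order $(1-\gamma\rho^*)^{-2}$ [1, Section 5].

That bound concerns a fixed model. Transition matrices can be far from normal, so it leaves a question open:

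*How much does $\rho^*$ tell us about the variance?*

We measure the variance of differences of Q-values, relative to the noise variance. For models with $\ell$ states the answer has three parts.

(i) At every fixed gain that passes the eigenvalue test, we find the exact exponential growth rate in $\ell$ of the worst-case variance (Theorem 4.1). The rate is positive precisely when $g<1/(2(1-\gamma))$. Apart from its endpoint, this is the entire range of gains that relative Q-learning makes newly available.

(ii) The minimax gain is asymptotic to $0.6275\ldots\,\ell/(1-\rho^*)$. Its worst-case variance is asymptotic to $1.544\ldots\,\ell^2/(1-\rho^*)^2$. An optimal matrix gain lowers the constant to $1$ (Theorem 4.2).

(iii) For a given model, a safe gain is determined by the *sum* of the relaxation times, together with a logarithmic multiple of the largest one (Proposition 4.3).

The effect in (i) is large. Section 4.2 gives a model with $100$ states and $\gamma=0.99$ in which tuned relative Q-learning has normalized variance above $10^{53}$. For tuned Watkins' Q-learning it is at most $2\times10^4$.

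### 1.1 Eigenvalues and mixing times

It is well known that non-normal matrices can have long transients [6]. Our lower bounds use the simplest instance, a directed path. The difficulty is to prove that no Markov chain does worse.

Consider a chain with $N$ states and spectral gap $\kappa$. For reversible chains, Miclo [7] compares the time to equilibrium with a sum of independent exponential variables whose rates are the eigenvalues. Without reversibility, the bounds we know are weaker:

- Jerison [8] obtains a mixing time of order $N\kappa^{-1}(1+\log\kappa^{-1})$, and shows that dependence on $N$ is unavoidable.
- Mehta and Schulman [9] obtain order $\kappa^{-1}(N+\log\pi_{\min}^{-1})$ for irreducible lazy chains, where $\pi_{\min}$ is the smallest stationary probability.
- Szehr, Reeb and Wolf [10] bound convergence by Blaschke products, using only boundedness of the semigroup. In our setting this approach leads to mixing time $2N/\kappa$ and variance $9^\ell$.

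The correct values are $N/\kappa$ and $4^\ell$. To reach them we use positivity of the transition matrix. Section 5.2 shows that boundedness alone does not suffice.

### 1.2 Related work in reinforcement learning

Reward centering [3] is an instance of relative Q-learning. Sakha, Kamalapurkar and Meyn [4] extend the discount-uniform covariance bounds to relative TD-learning. Chen and Nanda [5] give finite-time bounds for undiscounted Q-learning in terms of a span-contraction factor, which may equal $1$ even when $\rho^*=0$. We know of no earlier sharp variance bound in terms of $\rho^*$.

**Organization:** Section 2 sets notation and expresses the variance through a continuous-time chain. Section 3 states the results on Markov chains, and Section 4 applies them to Q-learning. Sections 5 and 6 contain discussion and open problems. The results of Section 3 are proved in the Appendix.

## 2 Markov Decision Processes and Relative Q-learning

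A *model* consists of $\ell$ states, finitely many actions, transition matrices $P_u$, a cost $c$, and a discount factor $\gamma\in(0,1)$. Write $V^*$ for the optimal value function. Fix $\rho\in[0,1)$ and put $\kappa=1-\rho$. Let $\mathcal M_\ell$ be the class of models with $\ell$ states that satisfy the following assumptions, adapted from [1].

**(A1)** The optimal policy $\phi^*$ is unique.

**(A2)** The transition matrix $\mathcal P$ of the state-action process under $\phi^*$ has a simple eigenvalue at $1$. The largest real part $\rho^*$ of its other eigenvalues is at most $\rho$.

Fix $\delta\ge1$ and a pmf $\mu$ on state-action pairs. The synchronous relative Q-learning algorithm updates each pair $i=(x,u)$ by

$$H^{n}(i)=H^{n-1}(i)+\frac gn\Big[c(i)+\gamma\min_{u'}H^{n-1}(X^i_{n},u')-\delta\langle\mu,H^{n-1}\rangle-H^{n-1}(i)\Big],$$

where the $X_n^i\sim P_u(x,\cdot)$ are independent. Its limit $H^*$ differs from the optimal Q-function by a constant. As in [1], its asymptotic covariance is the solution of (1) with

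$$A=-(I-\gamma\mathcal P+\delta\,\mathbf 1\mu^\top),\qquad \Sigma_\Delta=\operatorname{diag}(\sigma_i^2),\qquad \sigma_i^2=\gamma^2\operatorname{Var}\big(V^*(X_1^i)\big).$$

The eigenvalue test passes if $g(1-\gamma\rho)>\frac12$.

Let $\bar\sigma^2=\max_i\sigma_i^2$, and exclude from $\mathcal M_\ell$ the models with $\bar\sigma^2=0$. Our performance criterion is

$$\mathcal V(g)=\bar\sigma^{-2}\max_{i,j}\,(e_j-e_i)^\top\Sigma(g)(e_j-e_i),$$

with $\mathcal V(g)=\infty$ if the test fails. Since $\bar\sigma^2\mathcal V(g)\le2\operatorname{trace}\Sigma(g)$, lower bounds on $\mathcal V$ also apply to the trace criterion of [1].

Define $\mathcal V^{\rm opt}$ in the same way from $A^{-1}\Sigma_\Delta A^{-\top}$. This is the optimal covariance, associated with Zap Q-learning [2] and with Polyak–Ruppert averaging.

### 2.1 A representation of the variance

For pairs $i,j$, define the row vector

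$$q_t=(e_j-e_i)^\top e^{t(\mathcal P-I)}.$$

**Lemma 2.1.** *If the eigenvalue test passes, then*

$$(e_j-e_i)^\top\Sigma(g)(e_j-e_i)=g\int_0^\infty e^{t/g-2(1-\gamma)t}\sum_k\sigma_k^2\,q_{\gamma t}(k)^2\,dt. \tag{2}$$

*Moreover,*

$$-(e_j-e_i)^\top A^{-1}=\int_0^\infty e^{-(1-\gamma)t}q_{\gamma t}\,dt. \tag{3}$$

*Proof.* As observed in [1, Section 5.2], $A$ preserves the row vectors with zero sum, and acts on them as $\gamma\mathcal P-I$. Hence $(e_j-e_i)^\top e^{tA}=e^{-(1-\gamma)t}q_{\gamma t}$. Substitute this into

$$\Sigma(g)=g\int_0^\infty e^{t/g}e^{tA}\Sigma_\Delta e^{tA^\top}dt,\qquad -A^{-1}=\int_0^\infty e^{tA}dt.\qquad\square$$

Formula (2) does not involve $\delta$ or $\mu$, and it also holds for Watkins' algorithm ($\delta=0$). Since $\|q_t\|_2^2\le2$, Watkins' algorithm with $g=1/(1-\gamma)$ has $\mathcal V\le2/(1-\gamma)^2$ in every model.

## 3 Convergence Rate of Markov Chains

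In this section we consider a Markov chain with $N\ge2$ states and transition probabilities $p_t(x,y)$. It is either a continuous-time chain with generator $L$, or a discrete-time chain with transition matrix $P$, in which case we put $L=P-I$.

Assume that $0$ is a simple eigenvalue of $-L$, and denote the others by $\lambda_2,\dots,\lambda_N$. Set

$$\kappa_i=\operatorname{Re}\lambda_i\ \ \text{(continuous time)},\qquad \kappa_i=1-|1-\lambda_i|\ \ \text{(discrete time)},$$

and suppose $\kappa_i\ge\kappa>0$ for all $i$. In both cases $\operatorname{Re}\lambda_i\ge\kappa$.

*Kemeny's constant* is

$$K=\sum_{i\ge2}\frac1{\lambda_i}=\sum_{i\ge2}\frac{\operatorname{Re}\lambda_i}{|\lambda_i|^2}.$$

It satisfies

$$K\le (N-1)/\kappa,\qquad \sum_{i\ge2}|\lambda_i|^{-2}\le K/\kappa. \tag{4}$$

Write $\bar d(t)=\max_{x,y}\|p_t(x,\cdot)-p_t(y,\cdot)\|_{\rm TV}$. This dominates the distance to equilibrium from every initial state.

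**Theorem 3.1.** *The following hold for all times $t\ge0$.*

*(i) For $a\in(0,1)$ and $\eta>0$ there is a constant $C$, depending only on $(a,\eta)$, such that with $s=a\kappa$,*

$$\bar d(t)\le Ce^{\eta N}\,e^{-st}\prod_{i\ge2}\frac{\kappa_i}{\kappa_i-s}.$$

*(ii) For $0<s\le\kappa/2$,*

$$\bar d(t)\le e^{15}N^5\exp\{-s(t-K)+10s^2K/\kappa\}.$$

Apart from the factor $Ce^{\eta N}$, the bound in (i) is the Chernoff bound for the time needed to traverse a directed path with rates $\kappa_i$.

**Corollary 3.2.** *Let $\varepsilon\in(0,1)$ and $\Gamma=15+5\log N+\log(1/\varepsilon)$. Then $\bar d(t)\le\varepsilon$ whenever*

$$t\ \ge\ K+7\sqrt{K\Gamma/\kappa}+2\Gamma/\kappa .$$

*In particular, for fixed $\varepsilon$ the mixing time is at most $(N+O(\sqrt{N\log N}))/\kappa$, uniformly over all chains and all $\kappa$.*

*Proof.* Apply (ii) with $1/s=\sqrt{10K/(\kappa\Gamma)}+2/\kappa$, and then use (4). $\square$

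Take a directed path whose last state is absorbing, and which advances at rate (or with probability) $\kappa$. Its absorption time is concentrated at $(N-1)/\kappa$, so the leading term in the corollary is optimal. In continuous time the fluctuations have order $\sqrt N/\kappa$, so the second term is optimal up to $\sqrt{\log N}$.

**Overview of proof:** We must bound the resolvent a distance $s$ to the left of the imaginary axis, where it need not be positive. Its denominator is determined by the spectrum. Its numerator is a sum over paths of principal minors, and their eigenvalues are not controlled by $\kappa$.

We follow the *largest* normalized principal minor as the spectral parameter moves left. For the submatrix attaining the maximum, the resolvent is dominated entrywise by a positive resolvent. This yields a differential inequality that involves only traces. Its simplest consequence is that, for $G=(\epsilon I-L)^{-1}$ with $\epsilon>0$,

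$$|\det(I-\sigma G)|\le\exp\{\tfrac12\sigma^2\operatorname{trace}(G^2)\},\qquad\sigma\ge0 .$$

This resembles Carleman's inequality [14], but the Hilbert–Schmidt norm is replaced by a function of the eigenvalues. The details are in Appendices A and B.

## 4 Worst-Case Variance of Relative Q-learning

We return to the setting of Section 2, with $\rho$ fixed and $\kappa=1-\rho$.

**Theorem 4.1 (Fixed gain).** *Fix $\gamma\in(0,1)$ and $g>1/(2(1-\gamma\rho))$. Then*

$$\lim_{\ell\to\infty}\Big(\sup\mathcal V(g)\Big)^{1/\ell}=b^2,\qquad b=\max\Big\{1,\ \frac{\gamma(1-\rho)}{1-\gamma\rho-1/(2g)}\Big\},$$

*where the supremum is over the models in $\mathcal M_\ell$ with discount factor $\gamma$. The rate is attained by the difference of two action values at one state, in models with two actions, $|c|\le2$ and $\rho^*=\rho$.*

At the gain $g=1/(1-\gamma\rho)$ of [1], we have $b=\max\{1,\,2\gamma(1-\rho)/(1-\gamma\rho)\}$. Thus $b^2\to4$ as $\gamma\uparrow1$, for every $\rho$.

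**Theorem 4.2 (Optimized gain).** *Let $T=\ell/(1-\rho)$. The following hold as $\ell\to\infty$, with suprema over all of $\mathcal M_\ell$, and hence over all discount factors.*

*(i) For each $\theta>0$,*

$$\sup\mathcal V(\theta T)\sim\theta^2(e^{1/\theta}-1)\,T^2.$$

*(ii) Let $c_*=\min_{\theta>0}\theta^2(e^{1/\theta}-1)=1.544\ldots$, attained at $\theta=0.6275\ldots$. Then*

$$\inf_g\,\sup\mathcal V(g)\ \sim\ \sup\,\inf_g\mathcal V(g)\ \sim\ c_*T^2 .$$

*(iii) $\sup\mathcal V^{\rm opt}\sim T^2$.*

By (ii), tuning the gain with full knowledge of the model does not improve the worst case to first order. For an individual model, a much smaller gain may be safe.

**Proposition 4.3.** *Consider a model in $\mathcal M_\ell$, and let $K^*$ be Kemeny's constant of the state process under $\phi^*$. If*

$$g\ge6K^*+\frac{42+10\log(\ell+2)}{1-\rho},$$

*then $\mathcal V(g)\le5g^2$.*

### 4.1 Upper bounds

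Fix pairs $i,j$. The set consisting of $i$, $j$ and the $\ell$ pairs $(x,\phi^*(x))$ is closed under $\mathcal P$. The restriction of $\mathcal P$ to this set is block triangular. Its diagonal blocks are the state transition matrix under $\phi^*$ and a zero matrix of order at most two.

Theorem 3.1 therefore applies in continuous time to the restriction of $\mathcal P-I$, with

$$N\le\ell+2,\qquad K\le K^*+2,\qquad K\le(\ell+1)/\kappa.$$

The positive and negative parts of $q_t$ each have mass at most $\bar d(t)$, so

$$\|q_t\|_2^2\le2\bar d(t)^2. \tag{5}$$

To obtain exact constants we must remove the factor $2$ at times before mixing.

**Lemma 4.4.** *For $t\ge1$, $\ \|q_t\|_2^2\le1+Ne^{-\kappa t^{1/6}}+4t^{-1/6}$.*

*Proof.* We have $p_t=\mathsf E[\mathcal P^{J}]$, where $J$ is Poisson with mean $t$. Differentiating the Poisson weights gives

$$\Big|\frac d{dt}p_t(x,k)\Big|\le\mathsf E|J/t-1|\le t^{-1/2}.$$

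Put $W=t^{1/3}$ and $\bar p(k)=W^{-1}\int_{t^{1/6}}^Wp_u(k,k)\,du$. By the strong Markov property, the expected time spent at $k$ in an interval of length $W$ is largest when the chain starts at $k$. Hence, for every $x$,

$$p_t(x,k)\le\frac1W\int_0^Wp_{t+u}(x,k)\,du+t^{-1/6}\le\frac1W\int_0^Wp_u(k,k)\,du+t^{-1/6}\le\bar p(k)+2t^{-1/6}.$$

The same bound holds for $|q_t(k)|$. Since $|q_t(k)|\le1$ and $\|q_t\|_1\le2$, it follows that

$$\|q_t\|_2^2\le\sum_k\bar p(k)+4t^{-1/6}.$$

Finally, $\sum_kp_u(k,k)=1+\sum_{i\ge2}e^{-\lambda_iu}\le1+Ne^{-\kappa u}$. $\square$

The next lemma removes the discount factor.

**Lemma 4.5.** *If $g>1$ and $g\kappa>\frac12$, then*

$$\mathcal V(g)\le\max\Big\{2g^{3/2},\ \frac g{1-g^{-1/2}}\max_{i,j}\int_0^\infty e^{t/g}\|q_t\|_2^2\,dt\Big\}.$$

*Proof.* If $1-\gamma\ge g^{-1/2}$, use $\|q_t\|_2^2\le2$ in (2). Otherwise $\gamma>1-g^{-1/2}$. In that case use $1/g-2(1-\gamma)\le\gamma/g$, and change variables from $t$ to $\gamma t$. $\square$

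### 4.2 The extremal model

Let $m=\ell-2\ge2$ and $\xi\in(0,\frac12]$. The states are $0,1,\dots,m$ and $\star$. Let $\pi$ be the pmf with $\pi(0)=1-\xi$ and $\pi(\star)=\xi$. There are two actions.

- **Action 1.** From $x\in\{2,\dots,m\}$, move to $x-1$ with probability $\kappa$, and otherwise stay. From $1$, draw the next state from $\pi$ with probability $\kappa$, and otherwise stay. From $0$ or $\star$, draw the next state from $\pi$.
- **Action 2.** Move to $m$.

Let $V$ be the indicator of $\star$, and set

$$c(x,1)=V(x)-\gamma P_1V(x),\qquad c(x,2)=2.$$

Then $V$ solves the Bellman equation, and action 1 is the unique optimal action. The eigenvalues of $\mathcal P$ are $1$ (simple), $\rho$ and $0$. The noise variance is $\gamma^2\xi(1-\xi)$ at $(0,1)$ and $(\star,1)$, is $\gamma^2\kappa\xi(1-\kappa\xi)$ at $(1,1)$, and vanishes elsewhere.

Take $j=(0,1)$ and $i=(0,2)$, so that $\sigma_j^2=\bar\sigma^2$. Let $\tau$ be a sum of $m$ independent exponential variables with rate $\kappa$. We have $p_t(j,j)\ge1-\xi$. From $i$, the continuous-time chain must traverse the whole path before it enters $\{0,\star\}$, after which its state has law $\pi$. Hence $p_t(i,j)\le(1-\xi)\mathsf P\{\tau\le t\}$, and

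$$q_t(j)\ge(1-\xi)\,\mathsf P\{\tau>t\},\qquad t\ge0. \tag{6}$$

### 4.3 Proofs of the main results

**Proof of Theorem 4.1.** Put $s=[1/(2g)-(1-\gamma)]/\gamma$. Then $s<\kappa$ and $b=\max\{1,\kappa/(\kappa-s)\}$. The right side of (2) equals

$$\frac g\gamma\int_0^\infty e^{2st}\sum_k\sigma_k^2\,q_t(k)^2\,dt. \tag{7}$$

For the upper bound, take $s'\in(\max\{s,0\},\kappa)$ and $\eta>0$. By (5) and Theorem 3.1(i),

$$\mathcal V(g)\le\frac{gC^2}{\gamma(s'-s)}\Big(\frac{e^{\eta}\kappa}{\kappa-s'}\Big)^{2(\ell+2)}.$$

Take $\ell$-th roots, let $\ell\to\infty$, and then let $\eta\downarrow0$ and $s'\downarrow\max\{s,0\}$.

For the lower bound, use the model of Section 4.2 with $\xi=\frac12$. If $s\le0$, then (6) and (7) bound $\mathcal V(g)$ below by a positive constant independent of $m$, which suffices.

If $s>0$, put $t_0=(m-1)/(\kappa-s)\ge1$. Using $k!\le e\sqrt k\,(k/e)^k$,

$$e^{st_0}\,\mathsf P\{\tau>t_0\}\ge e^{-(\kappa-s)t_0}\frac{(\kappa t_0)^{m-1}}{(m-1)!}\ge\frac{b^{m-1}}{e\sqrt m}.$$

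Restricting (7) to $[t_0-1,t_0]$, and using $s<1$, gives

$$\mathcal V(g)\ge\frac{g\,b^{2m-2}}{4e^4m}. \tag{8}$$

This completes the proof. $\square$

The numerical example in the introduction is (8) with $\rho=0$, $g=1$, $m=98$ and $b=1.98$.

**Proof of Theorem 4.2.** *Upper bounds.* Take any sequence of models in $\mathcal M_\ell$, and any pairs $i,j$ in each. Theorem 3.1(ii) with $s=\kappa/\sqrt\ell$ gives, for $\ell\ge4$ and an absolute constant $C$,

$$\bar d(rT)\le C\ell^5e^{-(r-1)\sqrt\ell},\qquad r>0. \tag{9}$$

Together with (5) and Lemma 4.4, this shows that

$$\limsup_{\ell\to\infty}\|q_{rT}\|_2\le\mathbb I\{r\le1\},\qquad r>0.$$

Apply Fatou's lemma on $0<r\le2$, where $\|q_{rT}\|_2^2\le2$, and use (9) on $r>2$. We obtain

$$\int_0^\infty e^{t/(\theta T)}\|q_t\|_2^2\,dt\le(1+o(1))\,\theta T(e^{1/\theta}-1),\qquad \int_0^\infty\|q_t\|_2\,dt\le(1+o(1))\,T .$$

The first estimate and Lemma 4.5 give the upper bounds in (i) and (ii).

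By (3) and the second estimate,

$$\sqrt{\mathcal V^{\rm opt}}\le\min\{\sqrt2/(1-\gamma),\ (1+o(1))T/\gamma\}.$$

Use the first term if $1-\gamma\ge\ell^{-1/2}$, and the second otherwise. This gives the upper bound in (iii).

*Lower bounds.* Use the model of Section 4.2 with $\xi=1/\ell$ and $\gamma=1-\ell^{-2}$. Fix $r\in(0,1)$. By the law of large numbers, $\mathsf P\{\tau>rT\}\to1$. Hence (6) gives

$$e^{-(1-\gamma)t}q_{\gamma t}(j)\ge1-o(1)\qquad\text{uniformly on }0\le t\le rT.$$

By (2), uniformly in $g$,

$$\mathcal V(g)\ge(1-o(1))\,g^2(e^{rT/g}-1)\ge(1-o(1))\,c_*(rT)^2 .$$

Since $q_t(j)\ge0$ for all $t$, (3) also gives $\mathcal V^{\rm opt}\ge(1-o(1))(rT)^2$. Let $r\uparrow1$, and note that $\sup\inf\le\inf\sup$. $\square$

**Proof of Proposition 4.3.** Theorem 3.1(ii) with $s=\kappa/2$ gives

$$\bar d(t)\le e^{15}N^5e^{-\kappa(t-6K)/2}\le e^{-\kappa(t-g)/2}.$$

Since $\kappa g\ge42$ and $\bar d\le1$,

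$$\int_0^\infty e^{t/g}\bar d(t)^2dt\le g(e-1)+\frac e{\kappa-1/g}\le1.8\,g .$$

Now apply (5) and Lemma 4.5, using $g\ge42$. $\square$

## 5 Discussion

### 5.1 Finite time horizons and asynchronous updates

The exponential variance reflects slow learning at finite $n$. The tuned algorithm can have a large error for exponentially many iterations, even when it starts at the solution.

**Proposition 5.1.** *In the model of Section 4.2, take $\rho=0$ and $\xi=\frac12$, and delete action 2. Let $g=1/(1-\gamma\rho^*)=1$ and $H^0=H^*$. Then the error $\tilde H^n=H^n-H^*$ satisfies*

$$\mathsf E\big[(\tilde H^n(0)-\tilde H^n(m))^2\big]\ge\gamma^{2m}/64,\qquad 1\le n\le e^{m/2}.$$

*Proof.* The recursion is linear:

$$\tilde H^n=(I+A/n)\tilde H^{n-1}+\Delta_n/n .$$

The $\Delta_n$ are martingale differences, and $\Delta_1$ has covariance $\Sigma_\Delta$. Let $v=e_0-e_m$. The coefficient of $\Delta_1$ in $v^\top\tilde H^n$ is

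$$v^\top\prod_{k=2}^n(I+A/k)=v^\top\mathsf E[(\gamma\mathcal P)^S],$$

where $S$ is a sum of independent Bernoulli$(1/k)$ variables, $2\le k\le n$.

Since $\mathsf E S\le\log n\le m/2$, we have $\mathsf P\{S<m\}\ge\frac12$. The entry of $v^\top\mathcal P^k$ at state $0$ is at least $\frac12$ for $k<m$, and is zero for $k\ge m$. The coefficient of $\Delta_1(0)$ is therefore at least $\gamma^{m-1}/4$. The claim follows from orthogonality of the noise terms and $\sigma_0^2=\gamma^2/4$. $\square$

The asynchronous algorithm with step-size $g/n(x,u)$ has the same matrix $A$. Its noise covariance is again diagonal, with each $\sigma_i^2$ divided by the stationary frequency of pair $i$. All upper bounds in Section 4 hold for every diagonal $\Sigma_\Delta$, with $\bar\sigma^2$ its largest entry.

The lower bound (8) also carries over. With $\xi=\frac12$ and uniformly random actions, the pairs $(0,1)$ and $(\star,1)$ each have $\kappa/2$ times the frequency of $(1,1)$. The largest noise variance is therefore still attained at $(0,1)$. We claim the lower bounds of Theorem 4.2 only for the synchronous algorithm.

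### 5.2 Why is positivity needed?

Let $J$ be the nilpotent shift matrix of order $N$, and put

$$L_0=-\kappa(I+J)(I-J)^{-1}.$$

All its eigenvalues equal $-\kappa$. Since $L_0+L_0^\top=-2\kappa\mathbf 1\mathbf 1^\top$, the semigroup $e^{tL_0}$ consists of Euclidean contractions. Yet the corner entry of $(-sI-L_0)^{-1}$ has modulus

$$\frac{2\kappa}{(\kappa-s)^2}\Big(\frac{\kappa+s}{\kappa-s}\Big)^{N-2},\qquad0<s<\kappa .$$

An argument that uses only the eigenvalues and boundedness of the semigroup must therefore lose a factor $(\kappa+s)/(\kappa-s)$ per dimension. For Markov chains, Theorem 3.1 replaces this by $\kappa/(\kappa-s)$. At $s=\kappa/2$ the two factors are $3$ and $2$, which is the difference between variance $9^\ell$ and $4^\ell$.

## 6 Conclusions and Future Work

The eigenvalue test guarantees that the variance of relative Q-learning is finite, but it allows growth as fast as $4^\ell$ at the tuned gain. In the worst case, the time scale that replaces $1/(1-\gamma)$ is $\ell/(1-\rho^*)$. Once the gain is matched to this scale, the worst-case variance is within a factor $1.544\ldots$ of that of the best matrix gain.

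Three questions remain.

(i) Can the subexponential factor in Theorem 3.1(i) be replaced by a polynomial in $N$?

(ii) Can the factor $\sqrt{\log N}$ be removed from the bound $(N+O(\sqrt{N\log N}))/\kappa$?

(iii) With linear function approximation, $A$ loses its sign pattern. Can relative TD-learning then realize the larger rate of Section 5.2?

# Appendix

## A Determinant Inequalities

We use the notation of Section 3 and put $M=-L$. Absolute values of matrices, and inequalities between them, are entrywise. Let $B$ be a complex matrix satisfying

$$\operatorname{Re}B(x,x)\ge M(x,x),\qquad |B(x,y)|\le|M(x,y)|\quad(x\ne y). \tag{10}$$

For a set $V$ of states, let $B_V$ and $M_V$ be the principal submatrices. For real $r$ and $\epsilon>0$, define

$$D_V(r)=\det(B_V+rI),\qquad R_{V,r}=(B_V+rI)^{-1},\qquad G_{V,\epsilon}=(M_V+\epsilon I)^{-1},$$

with $D_\emptyset=1$. We omit $V$ when it is the whole state space. The quantity to be bounded is

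$$\Lambda(r,\epsilon)=\max_V\frac{|D_V(r)|}{|D_V(\epsilon)|}\ \ge1 .$$

Expanding each inverse in a Neumann series about its diagonal gives Ostrowski's comparison: $B_V+\epsilon I$ is invertible, and

$$|R_{V,\epsilon}(x,y)|\le G_{V,\epsilon}(x,y)\le G_\epsilon(x,y),\qquad x,y\in V. \tag{11}$$

**Lemma A.1.** *Fix $V$ and $\epsilon>0$, and put $\beta_x=|R_{V,\epsilon}(x,x)|/G_{V,\epsilon}(x,x)\le1$. For $x,y\in V$ and real $r$:*

*(i) $|R_{V,\epsilon}(x,y)|\le\beta_xG_{V,\epsilon}(x,y)$, and $\operatorname{Re}R_{V,\epsilon}(x,x)\ge\beta_x^2G_{V,\epsilon}(x,x)$.*

*(ii) $|\operatorname{adj}(B_V+rI)(y,x)|\le\Lambda(r,\epsilon)\,|D_V(\epsilon)|\,\beta_xG_{V,\epsilon}(y,x)$.*

*(iii) If $V$ attains the maximum defining $\Lambda(r,\epsilon)$, then $R_{V,r}$ exists and $|R_{V,r}(y,x)|\le\beta_xG_{V,\epsilon}(y,x)$.*

*Proof.* (i) Let $U=V\setminus\{x\}$. The Schur complement formulas are

$$\frac1{R_{V,\epsilon}(x,x)}=B(x,x)+\epsilon-B(x,U)R_{U,\epsilon}B(U,x),\qquad \frac{R_{V,\epsilon}(x,U)}{R_{V,\epsilon}(x,x)}=-B(x,U)R_{U,\epsilon}.$$

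The same formulas hold with $(M,G)$ in place of $(B,R)$. Compare them using (10) and (11). The second formula gives the first claim. The first formula gives $\operatorname{Re}(1/R_{V,\epsilon}(x,x))\ge1/G_{V,\epsilon}(x,x)$. Since $\operatorname{Re}z=|z|^2\operatorname{Re}(1/z)$, this is the second claim.

(ii) For any matrix $C$ indexed by $V$, the path expansion of a cofactor [13] is

$$\operatorname{adj}(C)(y,x)=\sum_{\omega:\,y\to x}\ \prod_{(u,v)\in\omega}(-C(u,v))\ \det C_{V\setminus\omega}.$$

The sum is over self-avoiding paths in $V$, with only the trivial path when $y=x$. Put $w(\omega)=\prod_{(u,v)\in\omega}|M(u,v)|$. Then

$$|\operatorname{adj}(B_V+rI)(y,x)|\le\Lambda(r,\epsilon)\sum_\omega w(\omega)\,|D_{V\setminus\omega}(\epsilon)|.$$

Removing one state multiplies a determinant by a diagonal entry of the inverse. Remove the states of $\omega\setminus\{x\}$ from $U$ one at a time, and apply (11) at each step. This gives

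$$\frac{|D_{V\setminus\omega}(\epsilon)|}{|D_U(\epsilon)|}\le\frac{\det(M_{V\setminus\omega}+\epsilon I)}{\det(M_U+\epsilon I)}.$$

The path expansion for $M_V+\epsilon I$ now yields

$$\sum_\omega w(\omega)|D_{V\setminus\omega}(\epsilon)|\le|D_U(\epsilon)|\,\frac{G_{V,\epsilon}(y,x)}{G_{V,\epsilon}(x,x)}=|D_V(\epsilon)|\,\beta_xG_{V,\epsilon}(y,x).$$

(iii) Divide (ii) by $|D_V(r)|=\Lambda(r,\epsilon)|D_V(\epsilon)|>0$. $\square$

Wherever $D_V(r)\neq0$, write

$$\psi_V(r)=\frac d{dr}\log|D_V(r)|=\operatorname{Re}\operatorname{trace}R_{V,r}.$$

By Lemma A.1(i), $\psi_V(r)\ge0$ for $r>0$.

**Proposition A.2.**

*(i) For $\epsilon>0$, $\sigma\ge0$ and every integer $k\ge2$,*

$$\log\Lambda(\epsilon-\sigma,\epsilon)\le\frac{\sigma^k\operatorname{trace}(G_\epsilon^k)}{k(k-1)}.$$

*(ii) For $0<\epsilon_0\le s$,*

$$\Lambda(-s,\epsilon_0)\le(s/\epsilon_0)^3\exp\{2+3s^2K/\kappa\}.$$

*Proof.* Both parts use the same observation. A maximum of a compact family of locally uniformly Lipschitz functions is locally absolutely continuous. Wherever it is differentiable, its derivative equals that of any maximizing member that is differentiable there. The maxima below are bounded away from zero, so each maximizing determinant is nonzero and its modulus is smooth at that point.

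(i) Let $V$ attain $\Lambda(r,\epsilon)$ at $r=\epsilon-\sigma$, and abbreviate $G=G_{V,\epsilon}$. The resolvent identity is

$$R_{V,r}=R_{V,\epsilon}+\sigma R_{V,\epsilon}R_{V,r}.$$

By Lemma A.1(i) and (iii),

$$-\psi_V(r)\le\sum_{x\in V}\beta_x^2\big[\sigma G^2(x,x)-G(x,x)\big]\le\sum_{x\in V}G(x,x)\,(\sigma\vartheta_x-1)^+, \tag{12}$$

where $G^2$ is the matrix square and $\vartheta_x=G^2(x,x)/G(x,x)$.

We claim that

$$G^k(x,x)\ge G(x,x)\,\vartheta_x^{k-1}. \tag{13}$$

Let $U=V\setminus\{x\}$. For small $u$, the Schur complement formula gives

$$\Big(\sum_{j\ge0}u^jG^{j+1}(x,x)\Big)^{-1}=M(x,x)+\epsilon-u-\sum_{j\ge0}u^j\,M(x,U)\,G_{U,\epsilon}^{j+1}\,M(U,x).$$

On the right, every positive power of $u$ has a nonpositive coefficient. Hence

$$\sum_{j\ge0}u^jG^{j+1}(x,x)=\frac{G(x,x)}{1-\sum_{j\ge1}f_ju^j},\qquad f_j\ge0.$$

The coefficient of $u$ shows that $f_1=\vartheta_x$. The coefficient of $u^{k-1}$ then gives (13).

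Bernoulli's inequality gives $(y-1)^+\le y^{k-1}/(k-1)$ for $y\ge0$. Combining this with (11), (12) and (13), for almost every $\sigma\ge0$,

$$\frac d{d\sigma}\log\Lambda(\epsilon-\sigma,\epsilon)\le\frac{\sigma^{k-1}\operatorname{trace}(G_\epsilon^k)}{k-1}.$$

Integrate from $\sigma=0$, where $\Lambda=1$.

(ii) We now maximize over the reference point as well. Define

$$\Phi(r)=\max_{\epsilon_0\le\epsilon\le s}\epsilon^3\Lambda(r,\epsilon),\qquad -s\le r\le0 .$$

Each $|D_V|$ is nondecreasing on $[0,\infty)$, so $\Lambda(0,\epsilon)=1$ and $\Phi(0)=s^3$.

Let $(V,\epsilon)$ attain $\Phi(r)$. By (4),

$$Z:=\operatorname{trace}(G_sG_\epsilon)=\frac1{s\epsilon}+\sum_{i\ge2}\frac1{(\lambda_i+s)(\lambda_i+\epsilon)}\le\frac1{s\epsilon}+\frac K\kappa .$$

By Lemma A.1(iii) and (11), both $|R_{V,r}|$ and $|R_{V,\epsilon}|$ are dominated by $G_\epsilon$, and $|R_{V,s}|$ is dominated by $G_s$. The resolvent identity therefore gives

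$$|\psi_V(r)-\psi_V(s)|\le2sZ,\qquad|\psi_V(\epsilon)-\psi_V(s)|\le sZ .$$

There are two cases.

- If $\epsilon=s$, use $\psi_V(s)\ge0$ to obtain $-\psi_V(r)\le2/s+2sK/\kappa$.
- If $\epsilon<s$, maximality implies that $3\log\epsilon-\log|D_V(\epsilon)|$ has nonpositive derivative in $\epsilon$. Thus $\psi_V(\epsilon)\ge3/\epsilon$, and $-\psi_V(r)\le3sZ-3/\epsilon\le3sK/\kappa$.

In both cases $-\psi_V(r)\le2/s+3sK/\kappa$. The same bound holds almost everywhere for $-\frac d{dr}\log\Phi(r)$. Integrating over $[-s,0]$ gives

$$\epsilon_0^3\,\Lambda(-s,\epsilon_0)\le\Phi(-s)\le s^3\exp\{2+3s^2K/\kappa\}.\qquad\square$$

## B Proof of Theorem 3.1

Fix $0<\epsilon\le s<\kappa$. Let $\mathcal B$ be the family of matrices

$$B=\mathrm i\upsilon I-L,\ \ \upsilon\in\mathbb R\quad\text{(continuous time)},\qquad B=I-\bar\zeta P,\ \ |\zeta|=1\quad\text{(discrete time)}.$$

Each satisfies (10). Its eigenvalues $w_1,\dots,w_N$ can be ordered so that

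$$\operatorname{Re}w_1\ge0,\qquad|w_1-s|\ge s,\qquad\operatorname{Re}w_i\ge\kappa_i\quad(i\ge2).$$

**Lemma B.1.** *For $t>0$,*

$$\bar d(t)\le\frac{3N}{\epsilon t}\,e^{-st}\sup_{B\in\mathcal B}\ \Lambda(-s,\epsilon)\prod_{i\ge2}\frac{|w_i+\epsilon|}{|w_i-s|}. \tag{14}$$

*Proof.* Apply Lemma A.1(ii) to the whole state space. The rows of $G_\epsilon$ sum to $1/\epsilon$, and $|w_1+\epsilon|/|w_1-s|\le1+(s+\epsilon)/s\le3$. In the maximum row-sum norm, this gives

$$\|(B-sI)^{-1}\|_\infty\le\frac3\epsilon\,\Lambda(-s,\epsilon)\prod_{i\ge2}\frac{|w_i+\epsilon|}{|w_i-s|}. \tag{15}$$

We pass to the time domain as in the proof of the Kreiss matrix theorem [12]. Spijker's lemma [11] states that a rational function $F$ of degree at most $N$, with no poles on a circle $\mathcal C$, satisfies

$$\int_{\mathcal C}|F'(z)|\,|dz|\le2\pi N\sup_{\mathcal C}|F|.$$

By a Möbius change of variable, the same holds for a line on which $F$ is bounded.

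Fix states $x,y$ and a set $E$ of states. Put $f(t)=p_t(x,E)-p_t(y,E)$ and $h=\mathbf 1_E-\frac12\mathbf 1$.

In continuous time, $f$ has Laplace transform $F(z)=(e_x-e_y)^\top(zI-L)^{-1}h$. There is no pole at $0$, because that eigenvalue is simple and $(e_x-e_y)^\top\mathbf 1=0$. All poles therefore lie in $\operatorname{Re}z\le-\kappa$, and

$$tf(t)=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=-s}e^{zt}F'(z)\,dz .$$

In discrete time, $F(z)=(e_x-e_y)^\top(zI-P)^{-1}h$ has all its poles in $|z|\le1-\kappa$, and

$$(t+1)f(t)=-\frac1{2\pi\mathrm i}\oint_{|z|=1-s}z^{t+1}F'(z)\,dz .$$

On either contour, $|F|\le\sup_{B\in\mathcal B}\|(B-sI)^{-1}\|_\infty$. Spijker's lemma gives $|f(t)|\le(N/t)e^{-st}\sup|F|$. Apply (15), and maximize over $x$, $y$ and $E$. $\square$

**Proof of Theorem 3.1(i).** Let $s=a\kappa$ and $\epsilon=\kappa\min\{a,\eta/3\}$, and choose $k\ge2$ with $k(k-1)\ge3/\eta$. Put $\sigma=s+\epsilon$.

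Since $\sigma\le|\lambda_i+\epsilon|$ for $i\ge2$, we have $\sigma^k\operatorname{trace}(G_\epsilon^k)\le(\sigma/\epsilon)^k+N$. Proposition A.2(i) then gives

$$\Lambda(-s,\epsilon)\le C_1e^{\eta N/3},$$

where $C_1$ depends only on $(a,\eta)$. Also, for $i\ge2$,

$$\frac{|w_i+\epsilon|}{|w_i-s|}\le1+\frac{s+\epsilon}{\kappa_i-s}=\frac{\kappa_i+\epsilon}{\kappa_i-s}\le e^{\eta/3}\frac{\kappa_i}{\kappa_i-s}.$$

If $\kappa t\ge1$, then $3N/(\epsilon t)\le C_2e^{\eta N/3}$, with $C_2$ depending only on $(a,\eta)$, and (14) gives the result. If $\kappa t<1$, the result follows from $\bar d\le1$, provided $C\ge e$. $\square$

**Proof of Theorem 3.1(ii).** Let $a=s/\kappa\le\frac12$ and $\epsilon=s/(1+sK)$. Then $\epsilon K\le1$, and $s/\epsilon\le N$ by (4). Proposition A.2(ii) gives

$$\Lambda(-s,\epsilon)\le N^3\exp\{2+3s^2K/\kappa\}. \tag{16}$$

It remains to bound the product in (14). For $i\ge2$ and $|r|\le s$,

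$$\operatorname{Re}\frac1{w_i+r}\le\frac{\operatorname{Re}w_i+s}{\operatorname{Re}w_i+r}\,\operatorname{Re}\frac1{w_i+s}\le(1+4a)\operatorname{Re}\frac1{w_i+s}.$$

Since $\operatorname{Re}w_1\ge0$, the comparison (11) gives

$$\sum_{i\ge2}\operatorname{Re}\frac1{w_i+s}\le\operatorname{trace}G_s=\frac1s+\sum_{i\ge2}\frac{\operatorname{Re}\lambda_i+s}{|\lambda_i+s|^2}\le\frac1s+(1+a)K .$$

Integrate over $r\in[-s,\epsilon]$, and use $(1+4a)(1+a)\le1+7a\le\frac92$. We obtain

$$\sum_{i\ge2}\log\frac{|w_i+\epsilon|}{|w_i-s|}\le(s+\epsilon)(1+4a)\Big(\frac1s+(1+a)K\Big)\le11+sK+7s^2K/\kappa . \tag{17}$$

Substituting (16), (17) and $1/\epsilon\le N/s$ into (14) gives

$$\bar d(t)\le\frac{3e^{13}N^5}{st}\exp\{-s(t-K)+10s^2K/\kappa\}.$$

This proves (ii) when $st\ge1$. When $st<1$, the asserted bound exceeds $1$. $\square$
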